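# Sharp Integrability of the Schrödinger Factors under Input and Noise Channel Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sinkhorn recursions for Schrödinger bridges are commonly analyzed with Hilbert's projective metric, on the cone of functions that are bounded above and away from zero. We ask whether the Schrödinger factors stay in this cone when the input and noise channels differ, and how singular they become if they do not. On the torus, we show that the cone survives if and only if the channels are pointwise proportional at the terminal time. Otherwise, boundedness gives way to integrability with a sharp, dimension-free exponent. For full-rank input, we construct the terminal Schrödinger factor for every target density in the cone and find its critical exponent. For input of any rank, we find in closed form the Hilbert radius at which one epoch of Sinkhorn with memory leaves $L^p$. The critical exponents of the controlled density are those of Astala's area distortion theorem, with the channel condition number in place of the distortion.

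## I. Introduction

This work concerns the size of the Schrödinger factors in the control-affine Schrödinger bridge problem (CASBP)

$$
\begin{aligned}
&\inf_{u}\ \mathbb E\int_0^1\Big(q(t,x^u)+\tfrac12|u|^2\Big)\,dt\\
&\text{subject to}\quad dx^u=(f+gu)\,dt+\sigma\,dw,\qquad x^u(0)\sim\rho_0,\quad x^u(1)\sim\rho_1 .
\end{aligned}\tag{1}
$$

The state space is $\mathbb T=\mathbb R^n/(2\pi\mathbb Z)^n$, $n\ge2$, with Lebesgue measure normalized to one. Let $\Sigma=\sigma\sigma^\top$, and let $K_+$ be the cone of functions in $L^\infty(\mathbb T)$ with positive essential infimum. We assume A1 and A2 throughout, and A3 only where stated.

- **A1 (Coefficients).** The functions $f,g,\sigma,q$ are smooth on $[0,1]\times\mathbb T$, $\Sigma\succ0$, and $g(1,x)\ne0$ for all $x$.
- **A2 (Endpoint densities).** The density $\rho_0$ is smooth and positive, and $\rho_1\in K_+$.
- **A3 (Full-rank input).** $gg^\top\succ0$ on $[0,1]\times\mathbb T$.

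*Channel mismatch:* Fix the Hopf–Cole parameter $\lambda>0$, and put

$$G=\lambda gg^\top,\qquad A=\Sigma^{-1/2}G\,\Sigma^{-1/2}.$$

The channels match when $A\equiv I$ for some $\lambda$. Let $a_-(x)\le a_+(x)$ be the extreme eigenvalues of $A(1,x)$, and define

$$
\kappa=\sup_x\frac{a_+(x)}{a_-(x)},\qquad \frac1{\gamma(x)}=\frac1{a_-(x)}-\frac1{a_+(x)},\qquad \gamma=\inf_x\gamma(x).\tag{2}
$$

We use $\gamma(x)$ only where $a_-(x)>0$. The condition $\kappa=1$, equivalently $\gamma=\infty$, says that $gg^\top$ and $\Sigma$ are proportional at $t=1$, with a factor that may depend on $x$. It does not restrict earlier times.

*Related works:* For matched channels, the factors lie in $K_+$ and the Sinkhorn map contracts Hilbert's metric [3], [4]. Teter and Halder [2] showed that mismatch leaves the equations for the factors nonlinear. Bondar, Eldesoukey, Chen and Halder [1] proposed *Sinkhorn with memory* to solve them. Their stability result [1, Theorem 4] assumes a fixed point in $K_+$, together with bounds on all trajectories issued from a Hilbert ball, and concludes that the ball is invariant.

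Duality for problems such as (1) goes back to Mikami and Thieullen [5]. Porretta [6] constructed weak solutions of the associated planning system for Hamiltonians of quadratic growth. For a related problem with controlled diffusion, [7] inverts the linearized terminal map in Hölder spaces at smooth potentials. We know of no earlier determination of the integrability of the factors under mismatch.

*Motivation:* For matched channels, Hilbert's metric gives both existence of the factors and convergence of the recursion. Under mismatch, it is still the stopping criterion in [1]. It is therefore natural to ask whether the solution and the iterates lie in $K_+$ at all.

*Connections with sharp inequalities in analysis:* Astala [8] proved that the Jacobian of a planar $\kappa$-quasiconformal map is locally in $L^p$ for $p<\kappa/(\kappa-1)$, and its reciprocal for $p<1/(\kappa-1)$. The same thresholds appear below, in every dimension. We do not use his theorem, but we borrow two methods from that area. The upper bounds use Bellman functions along a parabolic flow, after Burkholder [9] and Nazarov and Volberg [10]. The counterexamples use iterated laminates, as in [11], [12]. Comparing the backward solution with two different Hopf–Cole powers is an idea found in [13], and integral estimates mixing density and value function are familiar in mean field games [14].

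*Contributions:* Our results are as follows.

- For input of any rank, we find the critical Hilbert radius $R_p$ below which one epoch produces a terminal density $m_1$ with $\int m_1^p$ bounded, and above which this integral can be infinite (Theorem 1).
- Under A3, we construct the terminal factor $\varphi_1^*$ for every $\rho_1\in K_+$. We prove that $(\varphi_1^*)^\beta$ is integrable for $|\beta|<\gamma$, and that this can fail for every $|\beta|>\gamma$ (Theorem 2).
- We show that the recursion preserves $K_+$ if and only if $\kappa=1$. Under A3, it has a fixed point in $K_+$ for every $\rho_1\in K_+$ if and only if $\kappa=1$.

**Table I.** What replaces boundedness.

| Terminal channels | Density $m_1$, for all $\varphi_1\in K_+$ | Factor $\varphi_1^*$, for all $\rho_1\in K_+$ (under A3) |
|---|---|---|
| $\kappa=1$ | in $K_+$ | in $K_+$ |
| $1<\kappa<\infty$ | $m_1^p\in L^1$ exactly for $-\frac1{\kappa-1}\le p\le\frac{\kappa}{\kappa-1}$ | $(\varphi_1^*)^{\pm1}\in L^\beta$ for $\beta<\gamma$, but not for $\beta>\gamma$ |
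| $\kappa=\infty$ | $m_1^p\in L^1$ exactly for $0\le p\le1$ | not treated |

*Organization:* Sec. II fixes notation and recalls standard estimates. Sec. III derives the identity behind our upper bounds. Sec. IV proves the bounds, their sharpness, and the two theorems. Sec. V works out examples, and Sec. VI concludes.

## II. Preliminaries

### A. Hilbert's Metric and Sinkhorn with Memory

On $K_+$, Hilbert's projective metric is $d_{\rm H}(u,v)=\operatorname{osc}\log(u/v)$, where $\operatorname{osc}=\operatorname{ess\,sup}-\operatorname{ess\,inf}$. Let $\varphi,\widehat\varphi$ be the backward and forward factors, and put $s=\log\varphi$ and $m=\widehat\varphi\varphi$. By the Hopf–Cole transform [2, Theorem 2], the two passes in one epoch of [1] are

$$
\partial_ts+\langle f,\nabla s\rangle+\tfrac12\langle\nabla s,G\nabla s\rangle+\tfrac12\langle\Sigma,\operatorname{Hess}s\rangle=q/\lambda,\qquad s(1,\cdot)=s_1,\tag{3}
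$$

$$
\partial_tm+\nabla\cdot\big(m(f+G\nabla s)\big)=\tfrac12\sum_{i,j}\partial_{ij}(\Sigma_{ij}m),\qquad m(0,\cdot)=\rho_0.\tag{4}
$$

A subscript $t$ denotes a time snapshot, and $\tau=1-t$. We call $(s,m)$ the *trajectory* of $s_1$. Here $m$ is the state density under the feedback $\lambda g^\top\nabla s$. Adding a constant to $s_1$ does not change it. The epoch ends with the update

$$\mathcal T\varphi_1=\rho_1/\widehat\varphi_1=\varphi_1\rho_1/m_1,$$

so $\varphi_1$ is a fixed point exactly when $m_1=\rho_1$.

### B. Parabolic Estimates

We use the following classical facts. The constants $c,C>0$ may change from line to line.

**E1** ([15, Chs. IV–V], after parabolic rescaling). For smooth $s_1$, equation (3) has a unique smooth solution. The comparison principle holds, and $\min s_1-C\tau\le s\le\max s_1+C\tau$. If $|s|\le M$ on $[t,t']\times\mathbb T$, then

$$\|\nabla^js_t\|_\infty\le C_j(M)\,(t'-t)^{-j/2}.$$

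If $\|\nabla^js_1\|_\infty\le M_jN^j$ for all $j\ge0$, then $\|\nabla^js_t\|_\infty\le C_j(N^{-2}+\tau)^{-j/2}$, with $C_j$ independent of $N\ge1$.

**E2** ([16]). The transition operators $\Gamma_{t,t'}$ of the uncontrolled diffusion satisfy, for $\phi\ge0$,

$$
\int\Gamma_{t,t'}\phi\le C\!\int\phi,\qquad \Gamma_{t,t'}\phi\le \frac{C}{(t'-t)^{n/2}}\int\phi,\qquad \Gamma_{0,t'}\phi\ge c\!\int\phi\quad(t'\ge\tfrac12).
$$

## III. Structure of One Epoch

### A. A Bellman Identity

The calculation below is governed by the polynomial

$$P_p(a,w)=(w-pa)\big(w-(p-1)a\big).$$

It satisfies $P_{1-p}(a,-w)=P_p(a,w)$, and it is convex in $a$ when $p\notin[0,1]$.

**Proposition 1 (Bellman identity).** *Let $(s,m)$ be a smooth trajectory, $h>0$ a $C^2$ function, $w=-h'/h$, and $U=m^ph(s)$. With $w,w'$ evaluated at $s$, put*

$$b=f-\tfrac12\nabla\cdot\Sigma,\quad \xi=\Sigma^{1/2}\nabla s,\quad \zeta=\Sigma^{1/2}\nabla\log m-A\xi,\quad \nu=(w-pA)\xi .$$

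*Then $\Sigma^{1/2}\nabla U=U(p\zeta-\nu)$. Moreover, with $\Phi=\frac12U\Sigma^{1/2}(p\zeta+\nu)$,*

$$
\begin{aligned}
\partial_tU+\nabla\cdot(bU-\Phi)={}&\big((1-p)\nabla\cdot b-wq/\lambda\big)U\\
&-\frac U2\Big(p(p-1)|\zeta|^2+\big\langle\xi,\big(w'-P_p(A,w)\big)\xi\big\rangle\Big).
\end{aligned}\tag{5}
$$

*Proof.* The first claim is the chain rule. In divergence form, (4) and (3) read

$$
\partial_tm+\nabla\cdot(mb)=\nabla\cdot\big(\tfrac12\Sigma\nabla m-mG\nabla s\big),
$$
$$
\partial_ts+\langle b,\nabla s\rangle=q/\lambda-\tfrac12\langle\xi,A\xi\rangle-\tfrac12\nabla\cdot(\Sigma\nabla s).
$$

Multiply these by $U_m=pU/m$ and $U_s=-wU$, and add. Note that $\Phi=U_m(\frac12\Sigma\nabla m-mG\nabla s)-\frac12U_s\Sigma\nabla s$. After extracting $\nabla\cdot\Phi$, the terms in $\langle\nabla m,\Sigma\nabla s\rangle$ cancel. The remaining quadratic terms are

$$
-\tfrac12U_{mm}\langle\nabla m,\Sigma\nabla m\rangle+mU_{mm}\langle\nabla m,G\nabla s\rangle+\big(mU_{ms}-\tfrac12U_s\big)\langle\xi,A\xi\rangle+\tfrac12U_{ss}|\xi|^2 .
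$$

Insert $m^2U_{mm}=p(p-1)U$, $mU_{ms}=-pwU$ and $U_{ss}=(w^2-w')U$, and complete the square in $\nabla m$. ∎

Under A3, fix $0<\underline a<\bar a$ with $\underline aI\preceq A\preceq\bar aI$ on $[0,1]\times\mathbb T$. Put $1/\gamma_0=1/\underline a-1/\bar a$ and $p_0=\gamma_0/\underline a>1$.

**Corollary 1 (Global bounds).** *Smooth trajectories satisfy the following.*

(i) *For each $M$ there are $\epsilon,C>0$ such that $|s_1|\le M$ implies $\int(m_t^{1+\epsilon}+m_t^{-\epsilon})\le C$ for all $t$. The same holds if (4) is started from the constant $1$ at any time.*

(ii) *Under A3,*

$$\int\big(m_t^{p_0}\varphi_t^{-\gamma_0}+m_t^{1-p_0}\varphi_t^{\gamma_0}\big)\le C\int\big(\varphi_0^{-\gamma_0}+\varphi_0^{\gamma_0}\big).$$

*Proof.* Suppose $p\notin[0,1]$, $w$ is bounded, and $P_p(a,w)\le w'$ for every eigenvalue $a$ of $A$. Then (5) gives $\frac d{dt}\int U\le C\int U$.

For (i), let $|s|\le M'$ and $0\preceq A\preceq\bar aI$. Take $p=1+\epsilon$ and $w=3\epsilon\bar a^2(s+M')\ge0$. For small $\epsilon$ we have $P_p(a,w)\le w^2+2\epsilon\bar a^2\le w'$. By symmetry, $p=-\epsilon$ works with $w=3\epsilon\bar a^2(s-M')$.

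For (ii), take $(p,w)=(p_0,\gamma_0)$ and $(1-p_0,-\gamma_0)$. In both cases $P_p(a,w)=\gamma_0^2(1-a/\underline a)(1-a/\bar a)\le0$. ∎

### B. Bounded Measurable Data

To study $\mathcal T$ on all of $K_+$, we need trajectories for nonsmooth $s_1$.

**Proposition 2 (Extension to $K_+$).** *Every $s_1\in L^\infty$ has a trajectory, smooth for $t<1$, with $s$ bounded, $s_t\to s_1$ in $L^1$, and $m_t\rightharpoonup m_1$ in some $L^{1+\epsilon}$ as $t\to1$. If $s_1^j\to s_1$ boundedly and a.e., then the trajectories converge locally uniformly for $t<1$, and $m_1^j\rightharpoonup m_1$.*

*If $(\bar s,\bar m)$ is a second trajectory and $e=\bar s-s$, then*

$$
\int F(e_1)m_1-\int F(e_t)m_t=\frac12\int_t^1\!\!\int\big(F''(e)\langle\nabla e,\Sigma\nabla e\rangle-F'(e)\langle\nabla e,G\nabla e\rangle\big)m\tag{6}
$$

*for $F(z)=z$, and under A3 for all $F\in C^2$.*

*Proof.* For smooth data, (6) follows from (4) and

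$$\partial_te+\langle f+G\nabla s,\nabla e\rangle+\tfrac12\langle\Sigma,\operatorname{Hess}e\rangle=-\tfrac12\langle\nabla e,G\nabla e\rangle .$$

It remains true if $m$ is restarted at time $t$ from any smooth $\phi$ with $0\le\phi\le1$. Taking $F(z)=z$ and using Corollary 1(i), we get $\int e_t\phi\ge-C\|e_1\|_{L^{1+1/\epsilon}}$. Exchanging $s$ and $\bar s$ gives

$$\sup_t\|e_t\|_{L^1}\le C\|e_1\|_{L^{1+1/\epsilon}},$$

where $C,\epsilon$ depend only on a bound for the data. Together with E1, this shows that the trajectories of bounded smooth approximations of $s_1$ converge smoothly for $t<1$. The limit is independent of the approximation, and $s\in C([0,1];L^1)$.

Since $|\nabla s|\le C\tau^{-1/2}$, equation (4) gives $|\int\phi\,(m_1-m_t)|\le C_\phi\sqrt\tau$ for smooth $\phi$. With the $L^{1+\epsilon}$ bound, this defines $m_1$ and gives the weak convergence. All these estimates persist in the limit, which proves the continuity statement.

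Finally, integrate up to $t'<1$ and let $t'\to1$ to obtain (6). For $F(z)=z$ use monotone convergence. Under A3, that case dominates the integrand for general $F$. ∎

**Remark 1 (Passing to the limit).** For $p\notin[0,1]$, the functional $\int_B m_1^p\varphi_1^\beta$ is lower semicontinuous under this convergence, by convexity in $m_1$. Pointwise bounds on $m_1$ by powers of $\varphi_1$ also pass to the limit. We therefore prove upper bounds for smooth data and extend them to $L^\infty$ by mollification.

### C. The Critical Radius

For $p\notin[0,1]$, put $\Pi(w)=\max_\pm P_p(a_\pm(x),w)$, and define

$$
R_p(x)=\int_{\mathbb R}\frac{dw}{\max\{\Pi(w),0\}}\in(0,\infty],\qquad R_p=\inf_xR_p(x).\tag{7}
$$

By symmetry, $R_{1-p}(x)=R_p(x)$, so let $p>1$. If $(p-1)a_+\le pa_-$, then $\Pi$ has a zero and $R_p(x)=\infty$. Otherwise $\Pi>0$, the two parabolas cross at $w=p(p-1)(a_++a_-)/(2p-1)$, and integration gives

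$$
R_p(x)=\frac1{a_+}\log\frac{pQ}{p-1}+\frac1{a_-}\log\frac{(p-1)Q}{p},\qquad Q=\frac{pa_+-(p-1)a_-}{(p-1)a_+-pa_-}.\tag{8}
$$

For $a_-=0$, the formula is read as a limit. Hence

$$R_p=\infty\quad\Longleftrightarrow\quad-\frac1{\kappa-1}\le p\le\frac\kappa{\kappa-1}.$$

The function $R_p(x)$ is continuous where it is finite. If $a_-(x)<a_+(x)$, it tends to $0$ as $p\to\infty$.

## IV. Analysis of Integrability

Sec. IV-A localizes (5) near the terminal time. Sec. IV-B constructs data showing that the resulting bounds cannot be improved. Secs. IV-C and IV-D combine the two.

### A. Upper Bounds

Write $B_r$ for the ball of radius $r\le1$ about $x_0$, and $Q_r=[1-r,1]\times B_r$.

**Proposition 3 (Local reverse Hölder inequality).** *In Proposition 1, let $p\notin[0,1]$, and suppose that on $Q_r$*

$$
w'-P_p(A,w)\succeq L^{-1}I,\qquad\|w-pA\|\le L,\qquad \frac p{p-1}\le L.\tag{9}
$$

*For each $\theta\in(0,1)$ there are $C,k$, depending only on $L,\theta$ and the coefficients, such that*

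$$
\sup_{t\ge1-r/2}\int_{B_{r/2}}U\le C\Big(\frac{1+|p|}r\Big)^k\sup_{t\ge1-r}\Big(\int_{B_r}U^\theta\Big)^{1/\theta}.
$$

*Proof.* Put $E=p^2|\zeta|^2+|\nu|^2$. By (9), the second line of (5) is at most $-cUE$. Also $|\nabla U|+|\Phi|\le CU\sqrt E$.

Take a cutoff $\chi$ that equals $1$ on $Q_{r/2}$, vanishes at $t=1-r$ and outside $B_r$, and has first derivatives $O(1/r)$. Put $V=\chi^{k/2}U^{1/2}$. Multiply (5) by $\chi^k$, integrate, and absorb the terms linear in $\sqrt E$. This gives

$$\frac d{dt}\int V^2+c\|V\|_{H^1}^2\le\Lambda\int\chi^{k-2}U,\qquad\Lambda=C(1+|p|)r^{-2}.$$

Choose $k>2$ so large that $(1-\frac2k)\frac{n-1}n+\frac2{k\theta}\le1$, and put $Z=(\int_{B_r}U^\theta)^{1/\theta}$. Since $\chi^{k-2}U=(V^2)^{1-2/k}U^{2/k}$, Hölder's inequality and the embedding $H^1\subset L^{2n/(n-1)}$ give

$$\int\chi^{k-2}U\le C\|V\|_{H^1}^{2(1-2/k)}Z^{2/k}.$$

By Young's inequality, $\frac d{dt}\int V^2\le C\Lambda^{k/2}Z$. Integrate from $t=1-r$. ∎

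Thus a small amount of integrability improves itself. The amount we need is

$$
\sup_t\int\big(m_t^{-\epsilon}+\varphi_t^{\epsilon}+\varphi_t^{-\epsilon}\big)\le C_0\quad\text{for some }\epsilon>0.\tag{10}
$$

**Proposition 4 (Self-improvement).** *Let a smooth trajectory satisfy (10). The following bounds depend on it only through $\epsilon$ and $C_0$.*

(i) *If $a_-(x_0)>0$ and $0<\beta<\gamma(x_0)$, there are $p>1$ and a ball $B\ni x_0$, both independent of the trajectory, with*

$$\int_B\big(m_1^p\varphi_1^{-\beta}+m_1^{1-p}\varphi_1^\beta\big)\le C.$$

(ii) *If $\kappa=1$, then $C^{-1}\le m_1\varphi_1^{-a_+}\le C$ on $\mathbb T$.*

*Proof.* For constant $p,w$ and small $\theta$, (10), $\int m_t=1$ and the Cauchy–Schwarz inequality bound $\int(m_t^p\varphi_t^{-w})^\theta$.

(i) The inequality $\beta<\gamma(x_0)$ lets us choose $p>1$ with $(p-1)a_+(x_0)<\beta<pa_-(x_0)$. Then $P_p(a,\beta)<0$ on $[a_-(x_0),a_+(x_0)]$. So (9) holds on a small $Q_r$ for both $(p,\beta)$ and $(1-p,-\beta)$. Apply Proposition 3.

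(ii) We use Moser's iteration [17], on cylinders shrinking to the point $(1,x_0)$. Put $a_0=a_+(x_0)$, $W=m\varphi^{-a_0}$ and $U_p=W^p\varphi^{a_0/2}$. This corresponds to $w=(p-\frac12)a_0$, for which

$$P_p(a,w)=(p-\tfrac12)^2(a-a_0)^2-a^2/4 .$$

On $Q_r$ we have $\|A-a_0I\|\le Cr$. Fix a sign, and put $p_j=\pm2^{j+1}$ and $r_j=\delta2^{-j}$. For small $\delta$, (9) holds for $p_j$ on $Q_{r_j}$, with $L$ independent of $j$ and $x_0$.

Let $I_j=\sup_{t\ge1-r_j/2}\int_{B_{r_j/2}}U_{p_j}$. Proposition 3 gives $I_0\le C$. Since $U_{2p}=U_p^2\varphi^{-a_0/2}$, Hölder's inequality gives, on any ball,

$$\int U_{2p}^\theta\le\Big(\int U_p\Big)^{2\theta}\Big(\int\varphi^{-\theta a_0/(2-4\theta)}\Big)^{1-2\theta}.$$

For small $\theta$, the last factor is bounded by (10). Proposition 3 on $Q_{r_{j+1}}$ now yields $I_{j+1}\le C^{j+1}I_j^2$. Therefore $I_j^{1/|p_j|}\le C$. Letting $j\to\infty$ and using continuity of $W$, we get $W(1,x_0)^{\pm1}\le C$. ∎

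For bounded $s_1$, (10) follows from Corollary 1(i). For the Schrödinger factors no such bound is available, and we use the next result.

**Proposition 5 (Bounds for arbitrary input).** *Assume A3, and normalize a smooth trajectory by $\min s_0=0$. With $C$ independent of $s_1$, we have $s\le C$ on $[0,\frac34]\times\mathbb T$, and*

$$
\sup_t\int\big(\varphi_t^{\underline a}+m_t^{p_0}\varphi_t^{-\gamma_0}+m_t^{1-p_0}\varphi_t^{\gamma_0}\big)\le C.\tag{11}
$$

*If also $\int\varphi_1^{-\gamma_0}\le M$, then (10) holds and $|s|\le C$ on $[0,\frac34]\times\mathbb T$, with constants depending on $M$.*

*Proof.* By (3), for real $\alpha$,

$$\big(\partial_t+\langle f,\nabla\rangle+\tfrac12\langle\Sigma,\operatorname{Hess}\rangle\big)\varphi^\alpha=\alpha\varphi^\alpha\big(q/\lambda+\tfrac12\langle\xi,(\alpha-A)\xi\rangle\big).$$

Hence, for $t<t'$,

$$
\Gamma_{t,t'}\varphi_{t'}^{\underline a}\le C\varphi_t^{\underline a},\qquad\varphi_t^\alpha\le C\,\Gamma_{t,t'}\varphi_{t'}^\alpha\quad(\alpha=\bar a\text{ or }-\gamma_0).\tag{12}
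$$

Evaluate the first inequality at $t=0$, at a minimum point of $s_0$. By E2, $\int\varphi_{t'}^{\underline a}\le C$ for $t'\ge\frac12$.

Let $\mu_j$ be the maximum of $s$ at time $1-2^{-j-2}$. The case $\alpha=\bar a$ of (12) and E2 give

$$\mu_j\le C(j+1)+(1-\underline a/\bar a)\,\mu_{j+1}.$$

The sequence $\mu_j$ is bounded, so iteration gives $\mu_0\le C$. By E1, $s\le C$ for $t\le\frac34$. In particular $0\le s_0\le C$, and (11) follows from Corollary 1(ii).

The case $\alpha=-\gamma_0$ of (12) bounds $\int\varphi_t^{-\gamma_0}$ for all $t$, and bounds $s$ from below for $t\le\frac34$. The Cauchy–Schwarz inequality and (11) then bound $\int m_t^{(1-p_0)/2}$. ∎

### B. Lamination

A terminal datum that oscillates rapidly in one direction sees a one-dimensional problem, in which the channels match. The effective Hopf–Cole exponent, however, depends on the direction. To express this, let $\Psi(a,v)=a^{-1}\log(1+av)$, with $\Psi(0,v)=v$.

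**Proposition 6 (Single laminate).** *Let $s_1$ be smooth and $k\in\mathbb Z^n\setminus\{0\}$, and put*

$$d(x)=\langle k,\Sigma(1,x)k\rangle,\qquad a(x)=\langle k,G(1,x)k\rangle/d(x).$$

*Let $\alpha$ be smooth with $a|\alpha|<1$, and let $s_1^N=s_1+\Psi\big(a,\alpha\cos(N\langle k,x\rangle)\big)$. Then, uniformly on $\mathbb T$ as $N\to\infty$,*

$$\frac{m_1^N}{m_1\big(1+a\alpha\cos(N\langle k,x\rangle)\big)}\to1.$$

*Proof.* Define

$$v=\alpha e^{-N^2d\tau/2}\cos(N\langle k,x\rangle),\qquad\tilde s=s+\Psi(a,v),\qquad\tilde m=m(1+av).$$

Let $\dot v$ denote the derivative of $v$ in the phase $N\langle k,x\rangle$. Insert $(\tilde s,\tilde m)$ in (3) and (4), with $G,\Sigma$ frozen at $t=1$ in the leading terms. The terms of order $N^2$ are, respectively,

$$
\frac{N^2d}2\Big[\frac v{1+av}+\frac{a\dot v^2}{(1+av)^2}-\frac v{1+av}-\frac{a\dot v^2}{(1+av)^2}\Big]=0,
$$
$$
N^2d\,ma\Big[\frac v2-v+\frac v2\Big]=0.
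$$

All other terms, including those due to freezing, are $O(Ne^{-cN^2\tau})$. Their time integral is $O(1/N)$. By comparison, $e=s^N-\tilde s$ satisfies $\|e\|_\infty\le C/N$.

Put $\ell=(N^{-2}+\tau)^{-1/2}$. By E1 and the formula for $\tilde s$, we have $\|\nabla^4e_t\|_\infty\le C\ell^4$. Interpolation gives

$$\|\nabla e_t\|_\infty\le CN^{-3/4}\ell,\qquad\|\nabla^2e_t\|_\infty\le CN^{-1/2}\ell^2.$$

Also $|\nabla\tilde m|\le C\ell$. Hence the residual of $\tilde m$ in equation (4) driven by $s^N$ is $O(Ne^{-cN^2\tau}+N^{-1/2}\ell^2)$. Its time integral is $O(N^{-1/2}\log N)$. Since $\tilde m\ge c$ and $\tilde m_0\to\rho_0$ uniformly, the maximum principle gives $m^N/\tilde m\to1$ uniformly. ∎

Laminating in two directions lets us confine one of $s_1$ and $\log m_1$ while the other grows.

**Proposition 7 (Iterated laminates).** *Let $s_1$ be smooth, $B$ a ball centered at $x_0$, $J\ni0$ a bounded open interval, and $\delta,M>0$.*

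(i) *If $p\notin[0,1]$ and $|J|>R_p(x_0)$, there is a smooth $\bar s_1$ such that $\bar s_1-s_1$ takes values in $J$ and $\int_B\bar m_1^p\ge M$.*

(ii) *If $a_-(x_0)>0$, $|\beta|>\gamma(x_0)$ and*

$$|J|>2\log\frac{|\beta|+\gamma(x_0)}{|\beta|-\gamma(x_0)},$$

*there is a smooth $\bar s_1$ such that $\log(\bar m_1/m_1)$ takes values in $J$ and $\int_Be^{\beta\bar s_1}\ge M$.*

*In both cases, $\bar s_1=s_1$ and $|\log(\bar m_1/m_1)|\le\delta$ outside $B$.*

*Proof.* **Step 1: the effect of one laminate.** Write $(y,s)=(\log m_1,s_1)$. Up to an arbitrarily small uniform error in $y$, Proposition 6 performs the update

$$(y,s)\mapsto(y,s)+\Psi(a,\alpha\cos\vartheta)\,(a,1),\tag{13}$$

where $\vartheta$ is the fast phase. In case (i), put $z=s$ and $E=e^{py}$. In case (ii), put $z=y$ and $E=e^{\beta s}$.

Let $X=a\partial_y+\partial_s$ and $H\in C^2$. Since $\Psi(a,v)=v-av^2/2+O(v^3)$, the average over $\vartheta$ of $EH(z)$ after (13) is

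$$
\big(1+\tfrac{\alpha^2}4(X^2-aX)\big)(EH)+E\,o(\alpha^2)=E\big(H+\tfrac{\alpha^2}4\mathcal L_aH+o(\alpha^2)\big).\tag{14}
$$

The error is uniform for $(a,z)$ in compact sets. In the two cases,

$$\mathcal L_a=(\partial+pa)(\partial+(p-1)a),\qquad\mathcal L_a=a^2(\partial+\beta/a)(\partial+\beta/a-1).$$

Write either operator as $c_a(\partial+\mu_a)(\partial+\mu_a')$, with $c_a>0$. Let $\Pi(w)$ be the maximum of $(w-\mu_a)(w-\mu'_a)$ over $a=a_\pm(x_0)$. In case (i), this is the function in (7). In case (ii), it is a translate of $\big(|w|+\frac{|\beta|}{2\gamma(x_0)}\big)^2-\frac14$. In both cases, the hypothesis says that $\Pi>0$ and $\int dw/\Pi<|J|$.

**Step 2: a test function.** For small $\eta>0$, solve

$$\max_{a=a_\pm(x_0)}c_a^{-1}\mathcal L_aH=\eta\sqrt{H^2+H'^2},\qquad H(0)=0,\quad H'(0)=1.$$

This equation expresses $H''$ as a globally Lipschitz function of $(H,H')$. So $H\in C^2(\mathbb R)$, and $(H,H')$ never vanishes. While $H>0$, the function $w=-H'/H$ satisfies $w'=\Pi(w)-\eta\sqrt{1+w^2}$, starting from $-\infty$. The next zero of $H$ is therefore at

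$$\int_{\mathbb R}\frac{dw}{\Pi(w)-\eta\sqrt{1+w^2}}<|J|,$$

and $H$ changes sign at both zeros.

Translate $H$ so that the closed interval $I$ between these zeros lies in $z(x_0)+J$ and contains $z(x_0)$ in its interior. Choose an open interval $I'\supset I$, with closure in $z(x_0)+J$, such that $H\le0$ on $I'\setminus I$. Put $H_+=H\mathbf 1_I$.

The two open sets $\{\mathcal L_{a_\pm(x_0)}H>0\}$ cover $I$. Choose $\omega_\pm\in C_c^\infty(I';[0,1])$ supported in them, with $\max_\pm\omega_\pm=1$ on $I$. Choose integer directions $k_\pm$ whose ratios $a^\pm(x)$ in Proposition 6 approximate $a_\pm(x_0)$ at $x_0$. After shrinking $B$, we may assume that for $x\in B$:

- $\mathcal L_{a^\pm(x)}H\ge c$ on $\operatorname{supp}\omega_\pm$;
- the initial value $z(x)$ is interior to $I$;
- $I'-z(x)$ lies in a fixed compact subset of $J$.

**Step 3: growth.** Fix $\chi\in C_c^\infty(B;[0,1])$ equal to $1$ on a smaller ball $B'$. Given the current smooth datum, laminate in direction $k_\pm$ with amplitude $\alpha=\varepsilon\chi\,\omega_\pm(z)$. Here $\varepsilon$ is small and is the same at every step.

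Update (13) either leaves $z$ unchanged or keeps it in $I'$, where $H_+\ge H$. By (14), at each point of $B'$, the average of $EH_+(z)$ after the update is at least $(1+c\varepsilon^2\omega_\pm(z)^2)EH_+(z)$.

Let $\mathcal I=\int_{B'}EH_+(z)$, which is initially positive. As $N\to\infty$, its new value tends to the integral of these averages. Since $\omega_+^2+\omega_-^2\ge1$ on $I$, one of the two signs multiplies $\mathcal I$ by at least $1+c\varepsilon^2/3$ for large $N$. After finitely many steps, $\int_BE\ge\mathcal I/\max_IH\ge M$.

Choose the successive frequencies so that the errors in $y$ have an arbitrarily small sum. Up to that sum, each final value of $z$ equals its initial value or lies in $I'$. Outside $B$, the amplitudes vanish. This gives the remaining claims. ∎

### C. The Sharp Threshold for Sinkhorn with Memory

**Theorem 1.** *Let $\varphi_1^\circ$ be smooth and positive. For $R>0$, put $\mathbb B_R=\{\varphi_1\in K_+:d_{\rm H}(\varphi_1,\varphi_1^\circ)\le R\}$. Let $p\notin[0,1]$.*

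(i) *If $R<R_p$, then $\int m_1^p$ is bounded on $\mathbb B_R$.*

(ii) *If $R>R_p$, then $\int m_1^p=\infty$ for some $\varphi_1\in\mathbb B_R$.*

(iii) *If $\kappa=1$, then $\mathcal T$ maps every Hilbert ball into a Hilbert ball. If $\kappa>1$, then every $\mathbb B_R$ contains a continuous $\varphi_1$ with $\mathcal T\varphi_1\notin K_+$.*

*Proof.* (i) Normalize so that $0\le s_1-s_1^\circ\le R$. By Remark 1, we may take $s_1$ smooth. By comparison, $0\le s-s^\circ\le R$ at all times.

Fix $x_0$, and let $\Pi$ be as in (7). For small $\eta>0$, monotone convergence gives $\int dw/(\max\{\Pi,0\}+\eta)>R$. Hence $w'=\max\{\Pi(w),0\}+\eta$ has a bounded solution on a neighborhood of $s_1^\circ(x_0)+[0,R]$. For small $r$, this neighborhood contains all values of $s$ on $Q_r$.

Since $P_p$ is convex in $a$ and $A$ is continuous, (9) holds on $Q_r$ after decreasing $r$. Proposition 3 and Corollary 1(i) bound $\int_{B_{r/2}}m_1^p$. Finitely many such balls cover $\mathbb T$.

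(ii) Choose disjoint balls $B_j$, $j\ge1$, whose centers satisfy $R_p(x_j)<R$. Starting from $s_1^\circ$, apply Proposition 7(i) successively on $B_j$, with $J=(-R/2,R/2)$, $M=j$ and $\delta=2^{-j}$. The data $s_1^j$ converge boundedly and pointwise to some $s_1$ with $e^{s_1}\in\mathbb B_R$. By Proposition 2, $m_1^j\rightharpoonup m_1$. Later steps change the density on $B_j$ by a total factor between $e^{-1}$ and $e$. Therefore $\int_{B_j}m_1^p\ge e^{-|p|}j$ for every $j$.

(iii) If $\kappa=1$, combine Corollary 1(i), Proposition 4(ii) and Remark 1.

If $\kappa>1$, repeat the construction in (ii) with centers where $a_-<a_+$. At step $j$, use $J=(-2^{-j}R/2,\,2^{-j}R/2)$, an exponent $p_j>1$ with $R_{p_j}(x_j)<|J|$, and $M=j^{p_j}$. The data now converge uniformly, and $\operatorname{ess\,sup}_{B_j}m_1\ge j/e$. Thus $\mathcal T\varphi_1=\varphi_1\rho_1/m_1$ has essential infimum zero. ∎

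**Remark 2 (Invariant balls).** When $\kappa>1$, no Hilbert ball about a smooth function is invariant under $\mathcal T$, however small the mismatch and whatever the value of $\lambda$. In the periodic setting, the conclusion of [1, Theorem 4] can therefore hold around a smooth fixed point only if $\kappa=1$. The counterexamples use arbitrarily fine scales, so they do not conflict with convergence on a fixed grid or in other norms.

### D. The Schrödinger Factors

Up to the factor $\lambda$, the Lagrange dual of (1) is the maximization of

$$\mathcal J(s_1)=\int s_1\rho_1-\int s_0\rho_0,\qquad s_1\in L^\infty.$$

This functional is invariant under adding constants. By (6) with $F(z)=z$,

$$
\mathcal J(\bar s_1)-\mathcal J(s_1)=\int(\bar s_1-s_1)(\rho_1-m_1)-\mathcal E,\qquad\mathcal E=\frac12\int_0^1\!\!\int\langle\nabla e,G\nabla e\rangle m\ge0.\tag{15}
$$

In particular, the logarithm of any fixed point in $K_+$ maximizes $\mathcal J$. The next theorem identifies the terminal factor whether or not such a fixed point exists. The other terminal factor is $\widehat\varphi_1^*=\rho_1/\varphi_1^*$, and it obeys the same bounds.

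**Theorem 2.** *Assume A3.*

(i) *There is a function $s_1^*$, unique up to a constant, to which every maximizing sequence of $\mathcal J$ converges in measure after adding constants. Every fixed point of $\mathcal T$ in $K_+$ is a multiple of $\varphi_1^*=e^{s_1^*}$. Moreover,*

$$\int(\varphi_1^*)^\beta<\infty\qquad\text{if }|\beta|<\gamma\text{ or }|\beta|\le\gamma_0.$$

(ii) *If $\kappa=1$, then $\varphi_1^*\in K_+$, and it is a fixed point of $\mathcal T$.*

(iii) *If $\kappa>1$ and $|\beta|>\gamma$, there is a density $\rho_1\in K_+$ with $\int(\varphi_1^*)^\beta=\infty$. There is also a continuous positive density $\rho_1$ for which $\varphi_1^*$ is unbounded, so that $\mathcal T$ has no fixed point in $K_+$.*

*Proof.* **Step 1: a truncated dual problem.** By (11), $\sup\mathcal J<\infty$. By (15), $\mathcal J$ is an infimum of weak-$*$ continuous affine functionals. It therefore has a maximizer $s_1^N$ on $\{|s_1|\le N\}$. Add a constant so that $\min s_0^N=0$, and let $[l_N,u_N]$ be the shifted constraint interval. By E1, $l_N\le C$ and $u_N\ge-C$.

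Let $\bar s_1$ take values in $[l_N,u_N]$. Apply (15) with base point $s_1^N+\varepsilon(\bar s_1-s_1^N)$ and competitor $s_1^N$, and let $\varepsilon\to0$ using Proposition 2. This gives

$$\int(\bar s_1-s_1^N)(\rho_1-m_1^N)\le0.\tag{16}$$

Consequently, almost everywhere,

$$m_1^N\ge\rho_1\ \text{ on }\{s_1^N<u_N\},\qquad m_1^N\le\rho_1\ \text{ on }\{s_1^N>l_N\}.\tag{17}$$

**Step 2: bounds independent of $N$.** By (17), $m_1^N\ge c$ where $s_1^N<-C$, and $m_1^N\le C$ where $s_1^N>C$. With (11), this gives $\int(\varphi_1^N)^{\pm\gamma_0}\le C$.

By Proposition 5, smooth approximations of $s_1^N$ then satisfy (10) with constants independent of $N$. Proposition 4(i), Remark 1, a finite covering and the same one-sided bounds on $m_1^N$ yield

$$\sup_N\int(\varphi_1^N)^\beta<\infty\qquad(|\beta|<\gamma).\tag{18}$$

Proposition 5 also bounds $|s^N|$ for $t\le\frac34$. By E1 and the maximum principle for (4), we have $c\le m^N\le C$ for $t\le\frac12$.

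Next we show that $\|m_1^N-\rho_1\|_{L^1}\to0$. Either $u_N\ge N$ or $l_N\le-N$. In the first case, (17) gives

$$\int(\rho_1-m_1^N)_+\le C\,\big|\{s_1^N=u_N\}\big|\le Ce^{-\gamma_0N}.$$

In the second case, (17), (11) and Hölder's inequality give

$$\int(m_1^N-\rho_1)_+\le\int_{\{s_1^N=l_N\}}m_1^N\le Ce^{-\gamma_0N/p_0}.$$

The two densities have equal mass, so the claim follows.

**Step 3: convergence.** Fix $\bar s_1\in L^\infty$, and put $\Delta=\sup\mathcal J-\mathcal J(\bar s_1)$. For large $N$, a translate of $\bar s_1$ is admissible in (16). Then (15) gives $\mathcal E\le\Delta$ for $e=\bar s-s^N$.

By A3 and the lower bound on $m^N$, there is $t\le\frac12$ with $\int|\nabla e_t|^2\le C\Delta$. Put $c_0=\int e_t$ and

$$F(z)=\frac{(z-c_0)^2}{1+(z-c_0)^2}.$$

Poincaré's inequality gives $\int F(e_t)m_t^N\le C\Delta$. Since $F'$ and $F''$ are bounded, (6) and A3 give $\int F(e_1)m_1^N\le C\Delta$.

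On measurable functions modulo constants, consider the complete metric

$$\operatorname{dist}(u,v)=\inf_{c\in\mathbb R}\big\|\min\{|u-v-c|,1\}\big\|_{L^2}.$$

As $F\le1$, $\rho_1\in K_+$ and $m_1^N\to\rho_1$ in $L^1$, we have proved

$$\limsup_{N\to\infty}\operatorname{dist}(\bar s_1,s_1^N)^2\le C\big(\sup\mathcal J-\mathcal J(\bar s_1)\big).$$

The right side can be made arbitrarily small. So $(s_1^N)$ is Cauchy, and every maximizing sequence has the same limit $s_1^*$. This includes the constant sequence given by a fixed point.

The $s_1^N$ are bounded in $L^1$, so the constants added to make them converge are bounded. Fatou's lemma, (18) and the bound for $\pm\gamma_0$ complete the proof of (i).

**Step 4: proof of (ii).** If $\kappa=1$, Proposition 4(ii) and the one-sided bounds on $m_1^N$ give $|s_1^N|\le C$, independently of $N$. For large $N$, one endpoint of $[l_N,u_N]$ is therefore not attained. By (17), $m_1^N-\rho_1$ has one sign. It has integral zero, so $m_1^N=\rho_1$.

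**Step 5: proof of (iii).** Choose disjoint balls $B_j$ whose centers satisfy $\gamma(x_j)\le\gamma'$, for some $\gamma'<|\beta|$. Starting from $s_1^0=0$, apply Proposition 7(ii) successively, with one sufficiently long interval $J$ and $M=j$. At step $j$, shrink $B_j$ and choose $\delta_j$ so that

$$\delta_j+|B_j|\le2^{-j}\Big/\Big(1+\max_{i<j}\|s_1^i\|_\infty\Big).$$

Then $|\log(m_1^j/m_1^{j-1})|\le\delta_j+|J|\mathbf 1_{B_j}$. Since the balls are disjoint, $m_1^j$ converges boundedly to a density $\rho_1\in K_+$, and

$$(1+\|s_1^j\|_\infty)\,\|\rho_1-m_1^j\|_{L^1}\to0 .$$

For this $\rho_1$, (15) gives $\liminf_j\mathcal J(s_1^j)\ge\mathcal J(\bar s_1)$ for every bounded $\bar s_1$. So $(s_1^j)$ is a maximizing sequence, and its pointwise limit is $s_1^*$ up to a constant. This limit equals $s_1^j$ on $B_j$. Hence $\int(\varphi_1^*)^\beta=\infty$.

For the last claim, use intervals with $|J_j|=2^{-j}$, exponents $\beta_j>0$ large enough for Proposition 7(ii), and $M=e^{j\beta_j}$. Now $m_1^j$ converges uniformly, so $\rho_1$ is continuous and positive. On the other hand, $\operatorname{ess\,sup}_{B_j}s_1^j\ge j$, so $s_1^*$ is unbounded. ∎

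## V. Examples

The thresholds do not depend on $f$, $q$ or $\rho_0$. In the following examples $n=2$, $\lambda=1$ and $\sigma=I$.

First take $g=\operatorname{diag}(1,\sqrt2)$. Then $a_-=1$, $a_+=2$ and $\kappa=\gamma=\gamma_0=2$. Every bounded terminal reward produces a density with $m_1\in L^2$ and $1/m_1\in L^1$, and neither exponent can be raised. By (8), the critical radius for $L^3$ is

$$R_3=\tfrac12\log6+\log\tfrac83\approx1.88 .$$

For every $\rho_1\in K_+$, both terminal factors lie in $L^2$, and this exponent is optimal. More generally, for constant mismatched channels of full rank we may take $\gamma_0=\gamma$, so Theorem 2 includes the endpoint.

Next take $g=(0,1)^\top$, the input channel of the spring-mass-damper example in [1], with any smooth periodic drift. Then $a_-=0$ and $a_+=1$, and (8) becomes

$$R_p=2\log\frac p{p-1}+\frac{2p-1}{p(p-1)}\qquad(p>1).$$

The controlled density is bounded in $L^2$ on Hilbert balls of radius less than $2\log2+\frac32\approx2.89$. On any larger ball it can fail to be square integrable. Since $R_p\sim4/p$, the critical exponent on a small ball of radius $R$ is about $4/R$.

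## VI. Conclusions

The boundedness on which the Hilbert metric theory of Schrödinger bridges rests depends only on the channels at the terminal time. It holds exactly when they are pointwise proportional there. In all other cases, the extreme eigenvalues of the terminal mismatch determine sharp integrability thresholds for one epoch of Sinkhorn with memory and, for full-rank input, for the Schrödinger factors. We have not settled the borderline radius $R=R_p$, the endpoint $|\beta|=\gamma$ for variable channels, or the integrability of the factors for rank-deficient input.
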